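# How Many Trajectories Does Return-Conditioned Supervised Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) treats offline reinforcement learning as the problem of predicting actions from states and returns. Liu, Yang, Wang, Xu and Zhou proposed reinforced RCSL (R²CSL), which conditions on the best in-distribution return at every state. They proved that it approaches its target policy at rate $N^{-1/4}$, under a return coverage constant $\tilde c$ and a distribution mismatch constant $c^\star$, and they left the correct rate open.

We determine that rate. Let $\epsilon=\log|\Pi|/(\tilde cN)$ for a well-specified policy class $\Pi$, and let $\alpha=\min\{\tilde c,1/2\}$. Given the conditioning function, the same algorithm has suboptimality $O(H\epsilon)$ in deterministic environments and
$$
O\Big(H\min\Big\{\epsilon^{\alpha},\ \sqrt{(c^\star)^{\frac{1-2\alpha}{1-\alpha}}\,\epsilon}\Big\}\Big)
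$$
in stochastic ones. The mismatch assumption can therefore be dropped, and the return coverage constant then becomes the exponent of the rate. We prove lower bounds for all algorithms that match both rates up to absolute constants, provided that $\tilde c$ is bounded away from one and that $c^\star$, $H$ and $|\Pi|$ are not too small. The matching bounds extend to misspecified classes. We also bound the cost of learning the conditioning function, without smoothness assumptions.

## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged trajectories. Return-conditioned supervised learning (RCSL), which includes Decision Transformer [3] and RvS [4], is among the simplest approaches. It fits the distribution of the action given the state and the return-to-go (RTG), and it requests a high return at test time.

Liu et al. [11] introduced reinforced RCSL (R²CSL), which requests the largest RTG that the behavior policy can attain from the current state. Their main guarantee compares the learned policy $\hat\pi^\star_{\mathcal D}$ with its population counterpart $\pi^\star_\beta$, the in-distribution optimal stitched policy:
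$$
J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le O\Big(\frac{c^\star H^2}{\tilde c}\Big(\sqrt c\Big(\frac{\log(|\Pi|/\delta)}{N}\Big)^{1/4}+\sqrt{\delta_{\rm approx}}\Big)+c^\star H^2\gamma\sqrt{\rm Err}\Big).\tag{1}
$$
Here $c$ bounds the log-probability ratios in $\Pi$, and $\delta_{\rm approx}$ is the approximation error of $\Pi$. The last term accounts for estimating the requested return, and it is absent from their result for deterministic tabular environments.

Liu et al. suspected that the exponent $1/4$ could be improved. Standard likelihood theory does give $N^{-1/2}$ for well-specified classes. It does not tell us whether that rate is optimal, how the horizon and the coverage constants should enter, or whether both coverage assumptions are needed. We therefore ask:

<p align="center"><b>What is the optimal sample complexity of learning the in-distribution optimal stitched policy?</b></p>

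This paper makes four contributions.

- **Return coverage controls distribution shift.** An event of probability $p$ under the behavior policy has probability at most $9p^{\alpha}$ under $\pi^\star_\beta$. This holds for every horizon and all dynamics.
- **Sharper bounds for the same algorithm.** We improve (1) in $N$, $H$, $\tilde c$ and $c^\star$, and we allow $c^\star=\infty$. The table below summarizes the rates.
- **Matching lower bounds.** No algorithm improves these rates, including the power of $c^\star$ and the dependence on $\delta_{\rm approx}$. Under return coverage alone, the optimal rate changes from $N^{-\tilde c}$ to $N^{-1/2}$ at $\tilde c=1/2$.
- **An explicit estimator of the conditioning function.** For a finite realizable class and finite $c^\star$, its cost is of order $1/N$. It needs neither a regression oracle nor Lipschitz policies.

| Environment | Liu et al. [11] | This paper (upper and lower bounds) |
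|---|---|---|
| Deterministic | $c^\star H^2\sqrt c\,\ell^{1/4}/\tilde c$ | $H\ell/\tilde c$ |
| Stochastic | $c^\star H^2\sqrt c\,\ell^{1/4}/\tilde c$ | $H\min\big\{(\ell/\tilde c)^\alpha,\ ((c^\star)^{\frac{1-2\alpha}{1-\alpha}}\ell/\tilde c)^{1/2}\big\}$ |
| Stochastic, $c^\star=\infty$ | no guarantee | $H(\ell/\tilde c)^{\alpha}$ |

*Suboptimality with $\delta_{\rm approx}=0$ and the exact conditioning function, where $\ell=\log|\Pi|/N\le\tilde c$. Theorem 7.1 gives the conditions for the lower bounds.*

## 2 Related Work

**Empirical studies of RCSL.** Decision Transformer [3] and RvS [4] condition on a return chosen by the user. Elastic Decision Transformer [17] and Reinformer [20] estimate the best attainable return from data, and R²CSL [11] formalizes this idea. Paster et al. [12] showed that conditioning on high returns can favor lucky actions in stochastic environments.

**Theoretical studies of RCSL.** Brandfonbrener et al. [1] introduced the two coverage conditions and proved the first $N^{-1/4}$ bound. The analysis in [11] builds on theirs, and recent work still uses this rate [18]. Russo [15] studies conditioning on a binary success event. He identifies the one-step $\chi^2$ divergence from the behavior policy with the relative improvement, and he bounds deployment error by the square root of the excess log-loss times an occupancy ratio. Brun and Sun [2] study the convergence of repeated success conditioning.

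The closest analogue of our distribution shift inequality that we know is due to A. Liu [10]. That work shows that coverage of a KL-regularized optimum under stochastic transitions involves a power, and that a power can be necessary. Its target policy and assumptions differ from ours. We know of no earlier minimax rate for the problem in (1), and no guarantee for it in general stochastic environments without a mismatch condition.

**Likelihood methods and lower bounds.** Foster, Block and Misra [5] obtained horizon-free and variance-dependent bounds for behavior cloning by measuring Hellinger error over whole trajectories. We adopt their viewpoint, and Lemma B.1 is a variant of their variance-dependent comparison. Their data come from the target policy itself. Lin, Bai and Mei [9] obtain an $N^{-1/2}$ rate for off-policy supervised pretraining in terms of a trajectory-level distribution ratio, which our assumptions do not bound independently of $H$. Jia, Rakhlin and Xie [8] change trajectory measures under occupancy bounds at a cost polynomial in $H$.

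Our likelihood lemma uses classical exponential-moment and truncation arguments [16, 19]. Hiding random labels in states that are never revisited is also an established device [6, 7, 14]. The new ingredients are Theorems 4.2 and 4.3 and the instances showing that the resulting rate is sharp.

## 3 Problem Formulation

**Reinforcement learning.** An episodic MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a transition kernel $P$, rewards $r_h(s,a)\in[0,1]$, a horizon $H$ and an initial distribution $\rho$. We write $V^\pi_h$ and $Q^\pi_h$ for the value functions of a policy $\pi$, and $J(\pi)=\mathbb E_{s\sim\rho}V^\pi_1(s)$. The environment is *deterministic* if every $P(\cdot|s,a)$ is a point mass. The initial state may still be random.

**The offline setting.** The dataset $\mathcal D$ contains $N$ independent trajectories of an unknown Markov policy $\beta$. Their law is $P_\beta$, with expectation $\mathbb E_\beta$ and state marginals $d^\beta_h$. The RTG is $g_h=\sum_{t\ge h}r_t$. A pair $(s,h)$ is *feasible* if $d_h^\beta(s)>0$.

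**The R²CSL framework.** For feasible $(s,h)$, let $f^\star(s,h)$ be the supremum of the values that $g_h$ takes with positive probability given $s_h=s$. Put $G_h=\{g_h=f^\star(s_h,h)\}$. The target policy of [11] is
$$
\pi^\star_\beta(a|s,h)=P_\beta(a_h=a\mid s_h=s,\ G_h).
$$
Assumption 4.1 below makes this well defined. The target visits only feasible pairs, and we extend it arbitrarily to the others. Its trajectory law, expectation and state marginals are $P^\star$, $\mathbb E^\star$ and $d_h^\star$.

Given a class $\Pi$ of return-conditioned policies and an estimate $\hat f$ of $f^\star$, R²CSL computes
$$
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{k=1}^N\sum_{h=1}^H\log\pi(a_h^k|s_h^k,h,g_h^k),\qquad
\hat\pi^\star_{\mathcal D}(\cdot|s,h)=\hat\pi(\cdot|s,h,\hat f(s,h)).
$$

**Notation.** For $x\in[0,1]^H$, define
$$
\sigma_h(x)=\prod_{j<h}(1-x_j),\qquad \Phi(x)=1-\prod_{h=1}^H(1-x_h)=\sum_{h=1}^H\sigma_h(x)x_h .
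$$
Thus $\Phi(x)$ is the chance of at least one error when stage $h$ errs independently with probability $x_h$. When the $x_h$ are functions of the state, we evaluate them at $s_h$. The squared Hellinger distance is $D^2(p,p')=1-\sum_a\sqrt{p(a)p'(a)}$. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

## 4 What Return Coverage Implies

We use the coverage assumption of [11], but we make its second part optional.

**Assumption 4.1.** There are $\tilde c\in(0,1]$ and $c^\star\in[1,\infty]$ such that every feasible $(s,h)$ satisfies:

- **(Return coverage)** $P_\beta(G_h\mid s_h=s)\ge\tilde c$.
- **(Distribution mismatch)** $d^\star_h(s)\le c^\star d_h^\beta(s)$. This is vacuous if $c^\star=\infty$.

Throughout, we set
$$
\alpha=\min\{\tilde c,1/2\},\qquad \kappa=\frac{\alpha}{1-\alpha}\in(0,1].
$$

**Why should return coverage limit distribution shift?** The target departs from $\beta$ only by favoring actions that raise the conditional probability of attaining the best return. That probability is confined to $[\tilde c,1]$. An unlucky transition can lower it and make room for a further departure, but only if other transitions raise it. Trajectories with many departures must therefore be rare.

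To quantify this, define the likelihood ratio and the normalized action variance by
$$
W_h=\prod_{j\le h}\frac{\pi^\star_\beta(a_j|s_j,j)}{\beta(a_j|s_j,j)},\quad W_0=1,\qquad
v_h(s)=\frac{1}{H^2}\operatorname{Var}_{a\sim\pi^\star_\beta(\cdot|s,h)}\big[Q_h^{\pi^\star_\beta}(s,a)\big].
$$

**Theorem 4.2.** Return coverage alone implies the following.

(a) For all $T>0$, $P^\star(W_H>T)\le e^2T^{-\kappa}$. Consequently, $\mathbb E^\star Z\le9(\mathbb E_\beta Z)^\alpha$ for every function $Z$ of the trajectory with values in $[0,1]$.

(b) $\sum_{h=1}^H\mathbb E^\star[W_{h-1}^\kappa v_h(s_h)]\le16$.

The tail in (a) just fails to bound the $\kappa$-th moment of $W_H$. Part (b) bounds that moment after weighting by how much the choice of action matters. This is what avoids a logarithmic loss at $\tilde c=1/2$.

The data inform us directly about $\pi^\star_\beta(\cdot|s_h,h)$ only when $G_h$ occurs. For functions $x_h:\mathcal S\to[0,1]$, we therefore define the *observed error*
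$$
\mathcal E(x)=\mathbb E_\beta\Big[1-\prod_{h=1}^H\big(1-x_h(s_h)\mathbf 1_{G_h}\big)\Big].
$$

**Theorem 4.3.** Under Assumption 4.1, $\mathbb E_\beta\Phi(x)\le\mathcal E(x)/\tilde c$. If $c^\star<\infty$, then also
$$
\mathbb E^\star\Phi(x)\le\frac{2c^\star}{\tilde c}\,\mathcal E(x).
$$

Changing measure one stage at a time would cost an extra factor $H$, because one behavior trajectory can contain many errors. The proof avoids this factor by charging each trajectory to its last error.

## 5 Finite-Sample Analysis of R²CSL

**Assumption 5.1.** The class $\Pi$ is finite, and $\min_{\pi\in\Pi}L(\pi)\le\delta_{\rm approx}$, where
$$
L(\pi)=\frac1H\sum_{h=1}^H\mathbb E_\beta\big[D_{\rm KL}\big(P_\beta(\cdot|s_h,h,g_h)\,\|\,\pi(\cdot|s_h,h,g_h)\big)\big].
$$
Only for high-probability statements with $\delta_{\rm approx}>0$, we also assume, as in [1, 11], that any two log-probabilities of a policy in $\Pi$ differ by at most $c$.

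Our bounds use the statistical errors
$$
\epsilon_N=\frac1{\tilde c}\Big(\frac{\log|\Pi|}N+H\delta_{\rm approx}\Big),\qquad
\epsilon_{N,\delta}=\epsilon_N+\frac{(1+cH\mathbf 1\{\delta_{\rm approx}>0\})\log(2/\delta)}{\tilde cN}.
$$
They also use the *conditioning error*
$$
\mathcal C=\mathbb E^\star\Phi(y),\qquad y_h(s)={\rm TV}\big(\hat\pi(\cdot|s,h,f^\star(s,h)),\ \hat\pi(\cdot|s,h,\hat f(s,h))\big).
$$
It vanishes when $\hat f=f^\star$. Section 6 bounds it for three kinds of estimator.

### 5.1 Warm-up: Deterministic Environments

In a deterministic environment, $\pi^\star_\beta$ collects exactly $f^\star(s_1,1)$. It is then optimal among the policies that use only actions supported by $\beta$.

**Theorem 5.2.** Suppose that the environment is deterministic and that return coverage and Assumption 5.1 hold. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le O(H\epsilon_{N,\delta}+H\mathcal C).
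$$
The expected suboptimality is at most $O(H\epsilon_N+H\,\mathbb E\mathcal C)$.

With the tabular estimator and sample size condition of [11, Section 5.1], we have $\mathcal C=0$ with high probability (Theorem 6.1(a)). In that setting, Theorem 5.2 replaces $N^{-1/4}$ by $N^{-1}$, replaces $\sqrt{\delta_{\rm approx}}$ by $\delta_{\rm approx}$, and removes $c^\star$.

### 5.2 Stochastic Environments

Define
$$
\Psi(\epsilon)=\min\Big\{1,\ \epsilon^\alpha,\ \sqrt{(c^\star)^{1-\kappa}\epsilon}\Big\},\qquad 1-\kappa=\frac{1-2\alpha}{1-\alpha},
$$
where the last entry is omitted if $c^\star=\infty$. The following is our main upper bound.

**Theorem 5.3.** Under Assumptions 4.1 and 5.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le O\big(H\Psi(\epsilon_{N,\delta})+H\mathcal C\big).
$$
The expected suboptimality is at most $O(H\Psi(\epsilon_N)+H\,\mathbb E\mathcal C)$.

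The algorithm does not need to know $\tilde c$ or $c^\star$. If $\delta_{\rm approx}=0$ and $\hat f=f^\star$, it reaches expected suboptimality $\eta\le H$ once
$$
N\ge\frac{\log|\Pi|}{\tilde c}\min\Big\{\Big(\frac{C H}{\eta}\Big)^{1/\alpha},\ (c^\star)^{1-\kappa}\Big(\frac{CH}{\eta}\Big)^2\Big\},
$$
where $C$ is an absolute constant. By comparison, (1) requires $N$ of order $c^2(c^\star)^4H^8\log|\Pi|/(\tilde c\eta)^4$. When $\tilde c\ge1/2$, distribution mismatch has no effect on the rate.

## 6 Estimating the Conditioning Function

Suppose that we have a finite class $\mathcal F$ containing $f^\star$. An underestimate of $f^\star$ is refuted when a larger return is observed. An overestimate is never refuted in this way, so we compare the surviving candidates with each other. Define
$$
\hat{\mathcal F}=\{f\in\mathcal F: f(s_h^k,h)\ge g_h^k\ \text{for all }k,h\},
$$
$$
n(f,f')=\#\{k: f(s_h^k,h)>f'(s_h^k,h)\text{ for some }h\},
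$$
and choose
$$
\hat f\in\arg\min_{f\in\hat{\mathcal F}}\max_{f'\in\hat{\mathcal F}}n(f,f').\tag{2}
$$
The next theorem covers the two settings of [11] and this estimator. No sample splitting is needed.

**Theorem 6.1.** Let Assumption 4.1 hold.

(a) Let $\mathcal S$ be finite, let $d_{\min}$ be the smallest positive value of $d_h^\beta(s)$, and let $\hat f(s,h)$ be the largest RTG observed at $(s,h)$. If $|\mathcal S|H(1-\tilde cd_{\min})^N\le\delta$, then $\mathcal C=0$ with probability at least $1-\delta$.

(b) Suppose that every policy in $\Pi$ is $\gamma$-Lipschitz in $g$ in total variation, and that $\mathbb E_{s\sim d_h^\beta}(\hat f(s,h)-f^\star(s,h))^2\le{\rm Err}$ for all $h$. With $\zeta=H\gamma\sqrt{\rm Err}$,
$$
\mathcal C\le\min\{9\zeta^\alpha,\ \sqrt{c^\star}\,\zeta\}.
$$

(c) Let $f^\star\in\mathcal F$, let $\hat f$ be given by (2), and put $\epsilon_{\mathcal F}=9\log(3|\mathcal F|/\delta)/(\tilde cN)$. With probability at least $1-\delta$,
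$$
\mathcal C\le\min\{9\epsilon_{\mathcal F}^\alpha,\ 2c^\star\epsilon_{\mathcal F}/\tilde c\}.
$$

Entries containing $c^\star$ are omitted when $c^\star=\infty$.

Under the assumptions of (1), Theorem 5.3 and part (b) give, in particular,
$$
J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le O\Big(H\sqrt{(c^\star)^{1-\kappa}\epsilon_{N,\delta}}+\sqrt{c^\star}H^2\gamma\sqrt{\rm Err}\Big).
$$
In part (c), the conditioning error is of order $1/N$ when $c^\star$ is finite. When $c^\star=\infty$ and $\log|\mathcal F|=O(\log|\Pi|)$, it is absorbed into $\Psi(\epsilon_{N,\delta})$.

## 7 Optimality of the Rates

Fix $N,H,K,\tilde c,c^\star$ and $\delta_{\rm approx}$. An *instance* consists of a finite MDP of horizon $H$, a behavior policy satisfying Assumption 4.1, and a class with $|\Pi|\le K$ and $\min_{\pi\in\Pi} L(\pi)\le\delta_{\rm approx}$. As in our bounds in expectation, log-probabilities need not be bounded.

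A learner receives $\mathcal D,\mathcal S,\mathcal A,r,\rho,\Pi$ and $f^\star$. It may output any policy $\tilde\pi$. Define
$$
\mathfrak R=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\big[J(\pi^\star_\beta)-J(\tilde\pi)\big],
$$
and define $\mathfrak R_{\rm det}$ in the same way over deterministic environments. In this section and its proof, $\epsilon_N$ is evaluated with $K$ in place of $|\Pi|$.

**Theorem 7.1.** Let $c^\star\in[3,\infty]$.

(a) If $K\ge2$ and $H\ge2$, then $\mathfrak R_{\rm det}\ge H\min\{1,\epsilon_N\}/64$.

(b) If $\tilde c<1$, $K\ge256N^2$ and $H\ge16\log^2(\min\{c^\star,N\})+4$, then
$$
\mathfrak R\ge\frac{(1-\tilde c)^2}{500}\,H\,\Psi(\epsilon_N).
$$

Under these conditions, with $\tilde c\le0.99$ in the stochastic case, Theorems 5.2, 5.3 and 7.1 give
$$
\mathfrak R_{\rm det}=\Theta\big(H\min\{1,\epsilon_N\}\big),\qquad \mathfrak R=\Theta\big(H\Psi(\epsilon_N)\big).
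$$
R²CSL attains both rates.

Part (b) has to overcome two obstacles. First, the learner sees rewards and could use them to outperform $\pi^\star_\beta$. We use hidden labels to conceal which action is better. Second, unbiased imitation can have expected suboptimality of order $1/N$ even for a stochastic expert, as it does in tabular problems [13]. We exclude this by using many mutually orthogonal candidate policies, which is why $K$ must be polynomially large in $N$.

## 8 Conclusion

Given its conditioning function, R²CSL learns the in-distribution optimal stitched policy at the minimax rate. Return coverage alone suffices. For a well-specified class, it gives the rate $N^{-1}$ in deterministic environments and $N^{-\min\{\tilde c,1/2\}}$ in stochastic ones. A finite mismatch constant restores $N^{-1/2}$ at a cost that we have determined.

Some limitations remain. The lower bounds use large state spaces and an unknown behavior policy, so faster rates may be possible in small tabular problems or with logged action probabilities. We do not claim that the bounds on $\mathcal C$ are optimal. Finally, our benchmark and assumptions are those of [11]: the target can be far from optimal in stochastic environments, and $\tilde c$ can be exponentially small in $H$ [1].

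## A Proof of Theorems

We first record some facts that are used repeatedly. Set $f^\star(\cdot,H+1)=0$ and define the *slack*
$$
\xi_h=\frac{f^\star(s_h,h)-r_h-f^\star(s_{h+1},h+1)}{H}.
$$
Since $\beta$ is Markov, a feasible transition can be followed by any feasible continuation. Hence $\xi_h\in[0,1]$ almost surely under $P_\beta$, and so also under $P^\star\ll P_\beta$. Telescoping gives
$$
G_h=\{\xi_h=\dots=\xi_H=0\}\subseteq G_{h+1}.
$$

Put $p_h=P_\beta(G_h\mid s_h)$, $q_h=P_\beta(G_h\mid s_h,a_h)$ and $p_{H+1}=1$. The Markov property and Bayes' rule give
$$
q_h=\mathbb E[\mathbf 1\{\xi_h=0\}\,p_{h+1}\mid s_h,a_h],\qquad \lambda_h:=\frac{\pi^\star_\beta(a_h|s_h,h)}{\beta(a_h|s_h,h)}=\frac{q_h}{p_h}.\tag{3}
$$
Under $P^\star$, we have $W_h=W_{h-1}\lambda_h$ and $0<\lambda_h\le1/\tilde c$.

Let $\mathbb E^\star_h$ denote expectation under $P^\star$ given $(s_1,a_1,\dots,s_h)$. The ratio $\lambda_h$ has mean one when $a_h\sim\beta$. So, whenever $\lambda\mapsto\lambda\varphi(\lambda)$ is convex on $[0,\infty)$, Jensen's inequality gives
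$$
\mathbb E_h^\star\varphi(\lambda_h)=\mathbb E_{a_h\sim\beta}[\lambda_h\varphi(\lambda_h)]\ge\varphi(1).\tag{4}
$$

Finally, the function $\chi(u)=e^{-u}-1+u$ is increasing on $[0,\infty)$ and satisfies
$$
\chi(u)\ge\frac{u^2}{2+\max\{u,0\}}.\tag{5}
$$
For $u\le0$, this follows from the exponential series. For $u\ge0$, it is equivalent to $(2+u)e^{-u}\ge2-u$, which follows by differentiation.

### A.1 Proof of Theorem 4.2

**Part (a).** Fix $t\ge1$ and define
$$
B(w)=\int_0^w(1+\kappa)\min\{r,t\}^\kappa\,dr,\qquad A(w)=\int_0^w\frac{B'(r)}r\,dr .
$$
The function $B$ is nonnegative, increasing and convex, so $wB(w)$ is convex. For all $w,w'>0$,
$$
\frac{B(w')-B(w)}w-\big(A(w')-A(w)\big)=\int_w^{w'}B'(r)\Big(\frac1w-\frac1r\Big)dr\ge0.\tag{6}
$$

Let $Y_h=p_hB(W_{h-1})/W_{h-1}$. By (3), $\mathbb E[p_{h+1}|s_h,a_h]\ge q_h$ and $q_h/W_h=p_h/W_{h-1}$. Therefore
$$
\begin{aligned}
\mathbb E_h^\star Y_{h+1}-Y_h&\ge p_h\frac{\mathbb E^\star_hB(W_h)-B(W_{h-1})}{W_{h-1}}\\
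&\ge\alpha\,\frac{\mathbb E^\star_hB(W_h)-B(W_{h-1})}{W_{h-1}}\\
&\ge\alpha\big(\mathbb E_h^\star A(W_h)-A(W_{h-1})\big).
\end{aligned}
$$
The second step uses $p_h\ge\alpha$ and the fact that the numerator is nonnegative, by (4). The third step uses (6).

Sum over $h$, and use $Y_1\ge\alpha B(1)=\alpha$ and $A(1)=1/\alpha$. This gives
$$
\mathbb E^\star\big[\alpha A(W_H)-B(W_H)/W_H\big]\le1-\alpha=\frac1{1+\kappa}.
$$
Since $\alpha(1+\kappa)=\kappa$, direct integration gives
$$
\alpha A(w)-\frac{B(w)}w=\begin{cases}0,&w\le t,\\ \kappa t^\kappa\chi(\log(w/t)),&w>t.\end{cases}
$$
By (5), $\chi(2/\kappa)\ge2/(\kappa(1+\kappa))$. Markov's inequality now yields $P^\star(W_H>e^{2/\kappa}t)\le t^{-\kappa}/2$. This proves the tail bound for $T\ge e^{2/\kappa}$. For smaller $T$, the claimed bound exceeds one.

For $Z\in[0,1]$, splitting on $\{W_H\le T\}$ gives $\mathbb E^\star Z\le T\,\mathbb E_\beta Z+e^2T^{-\kappa}$. Take $T=(\mathbb E_\beta Z)^{\alpha-1}$ and use $1+e^2<9$. If $\mathbb E_\beta Z=0$, the claim follows from $P^\star\ll P_\beta$.

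**Part (b).** Write $M_h=W_{h-1}^\kappa$ and $m_h=\lambda_h^\kappa$. Then $M_{h+1}=M_hm_h$ and $m_h\lambda_h=m_h^{1/\alpha}$. By (4), both $\mathbb E^\star_hm_h$ and $\mathbb E^\star_hm_h^{1/\alpha}$ are at least one.

*Step 1: the action.* Since $\alpha\le1/2$, Bernoulli's inequality gives $\alpha(m^{1/\alpha}-1)\ge(m^2-1)/2$ for $m\ge0$. Using $q_h=p_h\lambda_h$ and $p_h\ge\alpha$, we obtain
$$
\begin{aligned}
\mathbb E_h^\star[m_h(1-q_h)]-(1-p_h)&=\mathbb E_h^\star[m_h-1]-p_h\mathbb E_h^\star[m_h^{1/\alpha}-1]\\
&\le\mathbb E^\star_h\big[m_h-1-\alpha(m_h^{1/\alpha}-1)\big]\\
&\le-\tfrac12\mathbb E_h^\star(m_h-1)^2.
\end{aligned}\tag{7}
$$

*Step 2: the transition.* Let $F_h=1+f^\star(s_h,h)/H\in[1,2]$. Rewards are nonnegative, so $F_{h+1}\le F_h-\xi_h$. Given $(s_h,a_h)$, equation (3) implies
$$
\begin{aligned}
\mathbb E[F_{h+1}(1-p_{h+1})]&\le F_h(1-q_h)-\mathbb E\big[F_h\mathbf 1\{\xi_h>0\}p_{h+1}+\xi_h(1-p_{h+1})\big]\\
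&\le F_h(1-q_h)-\mathbb E\xi_h,
\end{aligned}
$$
where the last step uses $F_h\mathbf 1\{\xi_h>0\}\ge\xi_h$. Together with (7), this shows that $U_h=M_hF_h(1-p_h)$ satisfies
$$
\mathbb E_h^\star U_{h+1}\le U_h-\mathbb E_h^\star\big[\tfrac12M_h(m_h-1)^2+M_{h+1}\xi_h\big].
$$
Since $U_1\le2$ and $U_{H+1}=0$, it follows that
$$
\sum_h\mathbb E^\star\big[M_h(m_h-1)^2+M_{h+1}\xi_h\big]\le4.\tag{8}
$$

*Step 3: the variance.* Define
$$
\ell_h=\frac{f^\star(s_h,h)-V_h^{\pi^\star_\beta}(s_h)}H,\qquad \bar\ell_h=\frac{f^\star(s_h,h)-Q_h^{\pi^\star_\beta}(s_h,a_h)}H,\qquad\ell_{H+1}=0.
$$
These lie in $[0,1]$ under $P^\star$. Given $s_h$, the variable $\bar\ell_h$ has mean $\ell_h$ and variance $v_h$. Moreover, $\bar\ell_h=\mathbb E[\xi_h+\ell_{h+1}|s_h,a_h]$ and $\xi_h+\ell_{h+1}\le1$. Jensen's inequality gives
$$
\bar\ell_h^2\le\mathbb E[\ell_{h+1}^2+2\xi_h\mid s_h,a_h].
$$
In the other direction,
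$$
\begin{aligned}
\mathbb E^\star_h[m_h\bar\ell_h^2]&=\ell_h^2+v_h+\ell_h^2\,\mathbb E_h^\star[m_h-1]+\mathbb E^\star_h[(m_h-1)(\bar\ell_h^2-\ell_h^2)]\\
&\ge\ell_h^2+v_h-2\,\mathbb E_h^\star\big[|m_h-1|\,|\bar\ell_h-\ell_h|\big]\\
&\ge\ell_h^2+\tfrac12v_h-2\,\mathbb E^\star_h(m_h-1)^2.
\end{aligned}
$$
Combining the two bounds gives
$$
\tfrac12M_hv_h\le\mathbb E_h^\star[M_{h+1}\ell_{h+1}^2]-M_h\ell_h^2+2\,\mathbb E_h^\star\big[M_h(m_h-1)^2+M_{h+1}\xi_h\big].
$$
Take expectations and sum over $h$. The first two terms telescope to a nonpositive number, and (8) bounds the rest by $8$. ∎

### A.2 Proof of Theorem 4.3

Write $\sigma_h=\sigma_h(x)$. Expanding the product in $\mathcal E(x)$ from the first stage gives
$$
\mathcal E(x)\ge\sum_h\mathbb E_\beta[\sigma_hx_h\mathbf 1_{G_h}]=\sum_h\mathbb E_\beta[\sigma_hx_hp_h]\ge\tilde c\,\mathbb E_\beta\Phi(x).
$$
This is the first claim.

For the second claim, we adapt the last-exit decomposition for Markov chains. Define the following functions of $s_h$:
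$$
u_h=\mathbb E_\beta\Big[\mathbf 1_{G_h}\Big(1-\prod_{t\ge h}(1-x_t)\Big)\Big|s_h\Big],\qquad
\tilde u_h=\mathbb E_\beta\Big[\mathbf 1_{G_h}\Big(1-\prod_{t>h}(1-x_t)\Big)\Big|s_h\Big].
$$
They satisfy $0\le\tilde u_h\le u_h\le p_h$ and $k_h:=u_h-\tilde u_h=x_h(p_h-\tilde u_h)$. Now expand the product in $\mathcal E(x)$ from the last stage. Since $G_h\subseteq G_t$ for $t>h$,
$$
\mathcal E(x)=\sum_h\mathbb E_\beta\Big[x_h\mathbf 1_{G_h}\prod_{t>h}(1-x_t)\Big]=\sum_h\mathbb E_\beta k_h\ge\frac1{c^\star}\sum_h\mathbb E^\star k_h.\tag{9}
$$

Let $K_h=\mathbb E^\star_h\sum_{t>h}k_t$. We claim that
$$
K_h\ge\frac{\tilde u_h^2}{2p_h}.\tag{10}
$$
Both sides vanish at $h=H$. Suppose that (10) holds at $h+1$. Since $u_{h+1}+\tilde u_{h+1}\le2p_{h+1}$,
$$
k_{h+1}+K_{h+1}\ge u_{h+1}-\tilde u_{h+1}+\frac{\tilde u_{h+1}^2}{2p_{h+1}}\ge\frac{u_{h+1}^2}{2p_{h+1}}.
$$
Put $b(a)=\mathbb E[\mathbf 1\{\xi_h=0\}u_{h+1}|s_h,a]$, so that $\mathbb E_{a\sim\beta}b(a)=\tilde u_h$. By Cauchy–Schwarz and (3),
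$$
b(a)^2\le q_h(s_h,a)\,\mathbb E[u_{h+1}^2/p_{h+1}\mid s_h,a].
$$
Hence
$$
K_h\ge\mathbb E_{a\sim\beta}\Big[\frac{q_h(s_h,a)}{p_h}\,\mathbb E\Big[\frac{u_{h+1}^2}{2p_{h+1}}\Big|s_h,a\Big]\Big]\ge\frac{\mathbb E_{a\sim\beta}[b(a)^2]}{2p_h}\ge\frac{\tilde u_h^2}{2p_h}.
$$
This proves (10) by backward induction.

Finally, multiply each $k_t$ by $1=\sigma_t+\sum_{h<t}\sigma_hx_h$ and rearrange:
$$
\sum_t\mathbb E^\star k_t=\sum_h\mathbb E^\star\big[\sigma_hx_h(p_h-\tilde u_h+K_h)\big].
$$
By (10),
$$
p_h-\tilde u_h+K_h\ge\frac{p_h}2+\frac{(p_h-\tilde u_h)^2}{2p_h}\ge\frac{\tilde c}2.
$$
So $\sum_t\mathbb E^\star k_t\ge\tilde c\,\mathbb E^\star\Phi(x)/2$, and (9) gives the claim. ∎

### A.3 Proof of Theorem 5.2

For $\pi\in\Pi$, define
$$
x^\pi_h(s)=D^2\big(\pi^\star_\beta(\cdot|s,h),\ \pi(\cdot|s,h,f^\star(s,h))\big).
$$
Fix the dataset and write $x=x^{\hat\pi}$. In any environment, Lemma B.1 gives
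$$
\frac{J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})}H\le8\,\mathbb E^\star\sum_h\sigma_h(x)\sqrt{x_hv_h}+100\,\mathbb E^\star\Phi(x)+10\,\mathcal C.\tag{11}
$$

Now let the environment be deterministic. By (3), every action used by $\pi^\star_\beta$ has $\xi_h=0$ and $q_h=p_{h+1}$. Under $P^\star$, it follows that every $G_h$ occurs, that $v_h=0$, and that
$$
W_H=\prod_h\frac{p_{h+1}}{p_h}=\frac1{p_1}\le\frac1{\tilde c}.
$$
Thus the first term of (11) vanishes and $\mathbb E^\star\Phi(x)\le\mathcal E(x)/\tilde c$. Lemma B.2 gives both claims. ∎

### A.4 Proof of Theorem 5.3

Keep the notation of (11). Let $\epsilon\in(0,1]$ satisfy $\mathcal E(x)\le\tilde c\epsilon$, and set $T=\min\{c^\star,\epsilon^{\alpha-1}\}$. Since $(1-\alpha)(1+\kappa)=1$ and $(1-\alpha)(1-\kappa)=1-2\alpha$,
$$
\Psi(\epsilon)=\sqrt{T^{1-\kappa}\epsilon},\qquad T^{1+\kappa}\epsilon\le1,\qquad T\epsilon\le\Psi(\epsilon).\tag{12}
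$$
Theorems 4.2(a) and 4.3 give
$$
\mathbb E_\beta\Phi(x)\le\epsilon,\qquad\mathbb E^\star\Phi(x)\le\min\{9\epsilon^\alpha,2c^\star\epsilon\}\le9T\epsilon.
$$

Put $w_h=\min\{W_{h-1},T\}$. We have $1/w_h\le1/W_{h-1}+1/T$, and $W_{h-1}$ is the likelihood ratio of the history up to $s_h$. Therefore
$$
\mathbb E^\star\sum_h\frac{\sigma_h(x)x_h}{w_h}\le\mathbb E_\beta\Phi(x)+\frac{\mathbb E^\star\Phi(x)}T\le10\epsilon.
$$
Also $w_h\le T^{1-\kappa}W_{h-1}^\kappa$, so Theorem 4.2(b) gives $\mathbb E^\star\sum_hw_hv_h\le16T^{1-\kappa}$. By Cauchy–Schwarz and $\sigma_h\le1$,
$$
\mathbb E^\star\sum_h\sigma_h(x)\sqrt{x_hv_h}\le\sqrt{160\,T^{1-\kappa}\epsilon}\le13\Psi(\epsilon).
$$
Substituting into (11), and letting $\epsilon$ decrease to $\mathcal E(x)/\tilde c$, we obtain
$$
J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le1004\,H\,\Psi\big(\mathcal E(x)/\tilde c\big)+10H\mathcal C.
$$
This is also true when $\mathcal E(x)>\tilde c$, because the left side is at most $H$.

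The function $\Psi$ is nondecreasing and concave, with $\Psi(0)=0$. In particular, $\Psi(b\epsilon)\le b\Psi(\epsilon)$ for $b\ge1$. Both claims now follow from Lemma B.2, using Jensen's inequality for the expectation. ∎

### A.5 Proof of Theorem 6.1

**Part (a).** For each feasible $(s,h)$, a trajectory satisfies both $s_h=s$ and $G_h$ with probability at least $\tilde cd_{\min}$. By a union bound, $\hat f=f^\star$ on all feasible pairs with probability at least $1-\delta$.

**Part (b).** We have $\Phi(y)\le\gamma\sum_h|\hat f(s_h,h)-f^\star(s_h,h)|$. The mean square of each summand is at most ${\rm Err}$ under $P_\beta$ and at most $c^\star{\rm Err}$ under $P^\star$. Thus $\mathbb E_\beta\Phi(y)\le\zeta$ and $\mathcal C\le\sqrt{c^\star}\zeta$. Theorem 4.2(a) gives the remaining bound.

**Part (c).** Let $\Lambda=\log(3|\mathcal F|/\delta)$. For $f\in\mathcal F$, let $a(f)$ be the $P_\beta$-probability that $f(s_h,h)<f^\star(s_h,h)$ for some $h$. Define $b(f)$ in the same way with the inequality reversed.

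Condition on the history up to the first stage at which $f$ underestimates $f^\star$. The event $G_h$ then has probability at least $\tilde c$, and it eliminates $f$. So $f\in\hat{\mathcal F}$ with probability at most $e^{-N\tilde ca(f)}$.

A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Hence, with probability at least $1-\delta$, all $f\in\hat{\mathcal F}$ satisfy
$$
Na(f)\le\Lambda/\tilde c,\qquad n(f^\star,f)\le2Na(f)+\Lambda,\qquad Nb(f)\le2n(f,f^\star)+2\Lambda.
$$
Since $f^\star\in\hat{\mathcal F}$, the choice (2) gives
$$
n(\hat f,f^\star)\le\max_{f\in\hat{\mathcal F}}n(f^\star,f)\le3\Lambda/\tilde c.
$$
It follows that $a(\hat f)+b(\hat f)\le\epsilon_{\mathcal F}$. The function $y_h$ vanishes wherever $\hat f=f^\star$, so $\mathcal E(y)\le\mathbb E_\beta\Phi(y)\le\epsilon_{\mathcal F}$. Now apply Theorems 4.2(a) and 4.3. ∎

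### A.6 Proof of Theorem 7.1

Put $\epsilon=\min\{1,\epsilon_N\}$. At least one of the following holds:
$$
\text{Case I: }\ \tilde c\epsilon\le\frac{2\log K}N,\qquad\qquad\text{Case II: }\ \tilde c\epsilon\le2H\delta_{\rm approx}.
$$

**Part (a).** Let $\lambda=\epsilon/8$. The initial state is $o$ with probability $1-\lambda$, and is otherwise uniform on $\{1,\dots,d\}$. The actions are $-1,0,+1$. There are two absorbing states, $\omega_0$ and $\omega_1$. The only nonzero reward is $1$ per stage at $\omega_1$.

Every action at $o$ leads to $\omega_1$. For a hidden $\theta\in\{\pm1\}^d$, action $\theta_j$ at state $j$ leads to $\omega_1$, and the other actions lead to $\omega_0$. At state $j$, the behavior policy plays $\theta_j$ with probability $\tilde c$. In all other situations it plays $0$. Return coverage holds, the mismatch is at most $8/7$, and $f^\star$ does not depend on $\theta$.

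In Case I, take $d=\lfloor\log_2K\rfloor\ge\frac12\log K$, and let $\Pi$ contain the true conditional law for each $\theta$. In Case II, take $d=N$ and a class with one policy. This policy predicts a uniform sign at the inputs $(j,1,H-1)$ and is correct elsewhere, so $HL(\pi)=\lambda\tilde c\log2\le H\delta_{\rm approx}$.

In both cases, $N\tilde c\lambda/d\le1/2$. Draw $\theta$ uniformly. Each $\theta_j$ is unobserved with probability at least $1/2$, and it is then uniform given the data. The expected suboptimality is therefore at least $(H-1)\lambda/4\ge H\epsilon/64$.

**Part (b).** The instance begins with a chain that attains the tail exponent of Theorem 4.2(a). The chain leads to a single decision whose better action is concealed.

*Step 1: parameters.* Let $T=\min\{c^\star,\epsilon^{\alpha-1}\}$. Since $\epsilon\ge1/N$, we have $T\le\min\{c^\star,N\}$. Set $t=\max\{1,T/3\}$ if $\tilde c<1/2$, and $t=1$ otherwise. Define
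$$
m=\max\{1,\lceil8\log^2t\rceil\},\qquad z=t^{1/m}-1,\qquad \mu=(1-\kappa z)^m,
$$
$$
\Delta=\tfrac12\sqrt{\epsilon t^{1+\kappa}},\qquad H'=H-m-1.
$$
Then $H'\ge H/2$. By (12), $1/(2\sqrt N)\le\Delta\le1/2$.

Since $\log t\le m$, we have $z\le2\log t/m$, and so $mz^2\le1/2$. Bernoulli's inequality gives $(1-z)^\kappa\le1-\kappa z\le(1+z)^{-\kappa}$. Therefore
$$
\tfrac12t^{-\kappa}\le t^{-\kappa}(1-z^2)^{\kappa m}\le\mu\le t^{-\kappa}.
$$
For both choices of $t$ we have $t^{1-\kappa}\ge T^{1-\kappa}/3$. Using (12) again,
$$
\mu\Delta\ge\frac{\Psi(\epsilon)}{4\sqrt3},\qquad \iota:=\frac{\tilde c\mu\Delta^2}t\le\frac{\tilde c\epsilon}4.\tag{13}
$$

*Step 2: the instances.* Let $n\ge d$ be integers, to be chosen later. An instance is indexed by $i\in[d]$ and a labeling $u:\{\pm1\}^n\to\{\pm1\}$. The actions are $\pm1$. The states are chain states $o_1,\dots,o_m$, cube states $x\in\{\pm1\}^n$, and absorbing states $\omega_v$ for the six values of $v$ used below. State $\omega_v$ pays $v$ at each of the stages $m+2,\dots,H$. All other rewards are zero. At absorbing states, $\beta$ plays $+1$.

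Episodes start at $o_1$. At $o_j$, the behavior policy plays $+1$ with probability $1/(1+z)$. Action $-1$ leads to $\omega_0$. Action $+1$ leads to $\omega_1$ with probability $\kappa z$, and otherwise to $o_{j+1}$. Here $o_{m+1}$ stands for a uniformly random cube state.

At a cube state $x$, write $\theta=x_i$ and $u=u(x)$. Put $b_{+1}=1/3$ and $b_{-1}=2/5$. We specify $\beta$ and $P$ through the joint law of the action and the next state:
$$
\nu(a,\omega_1)=\frac{\tilde c(1+\Delta\theta a)}2,\qquad
\nu(a,\omega_{1/2+yb_a})=\frac{1-\tilde c}4\Big(1+\frac{ua}2-\frac{\theta uy}{8b_a}\Big)\quad(y=\pm1).\tag{14}
$$
These six numbers are positive and sum to one. The action marginal is
$$
\beta(a|x)=\tfrac12\big[\tilde c(1+\Delta\theta a)+(1-\tilde c)(1+ua/2)\big]\ge\tfrac14.
$$

*Step 3: the assumptions.* The feasible pairs and $f^\star$ are the same for all $(i,u)$. At chain and cube states, $f^\star=H'$.

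The probability of attaining $f^\star$ is $1$ at absorbing states and $\tilde c$ at cube states. By backward induction it is also $\tilde c$ on the chain, because
$$
\frac{\kappa z+(1-\kappa z)\tilde c}{1+z}=\tilde c.
$$
Indeed, either $z=0$ or $\kappa(1-\tilde c)=\tilde c$. So return coverage holds.

The target plays $+1$ on the chain, and $\pi^\star_\beta(a|x)=(1+\Delta x_ia)/2\le3/4$ on the cube. Hence $W_H\le3t\le c^\star$, which implies the mismatch condition. The cube is reached with probability $\mu$ under $P^\star$ and $\mu/t$ under $P_\beta$.

The conditional law $P_\beta(a|s,h,g)$ does not depend on $u$. At a cube state, it equals the target when $g=H'$, and each other return determines the action. At a chain state, a positive return implies action $+1$, and a zero return arises only from playing $-1$ somewhere on the chain.

Call this conditional law $\pi_i$, and let $\pi_0$ be the law obtained with $\Delta=0$. In Case I, take $d=K$ and $\Pi=\{\pi_1,\dots,\pi_K\}$. In Case II, take $\Pi=\{\pi_0\}$. The second choice is admissible because KL divergence is at most $\chi^2$ divergence, so $HL(\pi_0)\le\iota\le H\delta_{\rm approx}$ by (13).

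*Step 4: the better action.* Let $H'Q(x,a)$ be the expected return of action $a$ at $x$. Put $\tau=\theta a$ and $w=ua$, so that $\theta u=\tau w$. From (14),
$$
Q(x,a)=\frac12+\frac{\tilde c(1+\Delta\tau)/2}{\tilde c(1+\Delta\tau)+(1-\tilde c)(1+w/2)}-\frac{(1-\tilde c)\tau w/8}{1+\tilde c\Delta\tau+(1-\tilde c)w/2}.
$$
Let $\bar Q(\tau)$ be the average of this expression over $w=\pm1$. The middle term is nondecreasing in $\tau$. The last term, including its sign, averages to
$$
\frac{(1-\tilde c)^2\,\tau}{16\big[(1+\tilde c\Delta\tau)^2-(1-\tilde c)^2/4\big]},
$$
whose denominator is positive. Consequently,
$$
\Gamma:=\bar Q(1)-\bar Q(-1)\ge\frac{(1-\tilde c)^2}{16}\big[(1+\tilde c\Delta)^{-2}+(1-\tilde c\Delta)^{-2}\big]\ge\frac{(1-\tilde c)^2}8.\tag{15}
$$

*Step 5: averaging over the labels.* Draw $i$ and all the labels $u(x)$ independently and uniformly. Playing $-1$ on the chain earns zero, so we may assume that the learner's policy always plays $+1$ there. Only one history leads to each cube state, so history dependence does not help. Thus
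$$
J(\pi^\star_\beta)-J(\tilde\pi)=H'\mu\ \mathbb E_x\sum_a\big(\pi^\star_\beta(a|x)-\tilde\pi(a|x)\big)Q(x,a).
$$

Draw in advance one cube state for each training episode, together with the test state $x$. These $N+1$ states are distinct except with probability at most $\binom{N+1}22^{-n}$. When they are distinct, their labels are independent. We may therefore give each episode, and the test state, a fresh independent label. This changes the expected suboptimality by at most $H(N+1)^22^{-n}$.

Let $\tilde a(x)=\tilde\pi(+1|x)-\tilde\pi(-1|x)$. With fresh labels, Step 4 shows that the expected suboptimality equals
$$
H'\mu\,\frac\Gamma2\,\big(\Delta-\mathbb E[x_i\tilde a(x)]\big).\tag{16}
$$

*Step 6: the learner cannot correlate with $x_i$.* Averaging (14) over $u$ gives mass $(1-\tilde c)/4$ to each of the four outcomes that do not lead to $\omega_1$. Let $\mathbb P_i$ be the law of one trajectory with a fresh label, and let $\mathbb P_0$ be this law with $\Delta=0$.

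The density $d\mathbb P_i/d\mathbb P_0$ equals $1+\Delta x_ia$ on trajectories that pass from a cube state $x$ to $\omega_1$ by action $a$. It equals $1$ elsewhere. Its second moment under $\mathbb P_0$ is therefore $1+\iota$, and the likelihood ratio $Z_i$ of the whole dataset satisfies $\mathbb E_0Z_i^2=(1+\iota)^N$.

Put $c_j=\mathbb E_x[x_j\tilde a(x)]$. The coordinates are orthonormal and $|\tilde a|\le1$, so $\sum_jc_j^2\le1$. By Cauchy–Schwarz,
$$
\mathbb E[x_i\tilde a(x)]=\frac1d\sum_{j=1}^d\mathbb E_0[Z_jc_j]\le\sqrt{\frac{(1+\iota)^N}d}.
$$
In Case I, (13) gives $(1+\iota)^N\le\sqrt K$. The right side is then at most $K^{-1/4}\le1/(4\sqrt N)\le\Delta/2$. In Case II, choose $d$ large enough that it is at most $\Delta/2$.

By (13) and (15), the quantity (16) is at least
$$
\frac{H\Gamma\mu\Delta}8\ge\frac{(1-\tilde c)^2}{256\sqrt3}\,H\,\Psi(\epsilon).
$$
Finally, $\Psi(\epsilon)=\Psi(\epsilon_N)$ and $256\sqrt3<500$. Taking $n$ large enough absorbs the error from Step 5. ∎

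## B Auxiliary Lemmas

**Lemma B.1.** Let $\bar\pi$ and $\pi$ be Markov policies. Put
$$
x_h(s)=D^2\big(\pi^\star_\beta(\cdot|s,h),\bar\pi(\cdot|s,h)\big),\qquad y_h(s)={\rm TV}\big(\bar\pi(\cdot|s,h),\pi(\cdot|s,h)\big).
$$
Then
$$
\frac{J(\pi^\star_\beta)-J(\pi)}H\le8\,\mathbb E^\star\sum_h\sigma_h(x)\sqrt{x_hv_h}+100\,\mathbb E^\star\Phi(x)+10\,\mathbb E^\star\Phi(y).
$$

*Proof.* Fix a feasible $(s,h)$. Write $p=\pi^\star_\beta(\cdot|s,h)$, and abbreviate $x=x_h(s)$, $y=y_h(s)$ and $v=v_h(s)$. We have
$$
\bar\pi-p=2\sqrt p(\sqrt{\bar\pi}-\sqrt p)+(\sqrt{\bar\pi}-\sqrt p)^2,\qquad\sum_a(\sqrt{\bar\pi}-\sqrt p)^2=2x.
$$
Let $\phi:\mathcal A\to\mathbb R$ take values in an interval of length $R$. Centering $\phi$ at its mean under $p$ and applying Cauchy–Schwarz gives
$$
|\langle\pi-p,\phi\rangle|\le\sqrt{8x\operatorname{Var}_p\phi}+2Rx+Ry.\tag{17}
$$

Let $\Delta_h=(V_h^{\pi^\star_\beta}-V_h^\pi)/H\in[-1,1]$. Take $\phi(a)=\mathbb E[\Delta_{h+1}(s_{h+1})|s,a]$, and put $w=\operatorname{Var}_p\phi$. The Bellman equations and two uses of (17) give
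$$
\Delta_h(s)=\langle p-\pi,Q_h^{\pi^\star_\beta}(s,\cdot)/H\rangle+\langle\pi,\phi\rangle\le\langle p,\phi\rangle+\sqrt{8xv}+\sqrt{8xw}+6x+3y.
$$

We absorb the term containing $w$ by a convex transformation. On $[-1,1]$, the function $\psi(r)=e^r-1$ is increasing and $e$-Lipschitz, and $\psi''\ge1/e$. Strong convexity and Jensen's inequality give
$$
\psi(\langle p,\phi\rangle)\le\mathbb E^\star[\psi(\Delta_{h+1})\mid s_h=s]-\frac w{2e}.
$$
Since $e\sqrt{8xw}\le w/(2e)+4e^3x$, it follows that
$$
\psi(\Delta_h(s))\le\mathbb E^\star[\psi(\Delta_{h+1})\mid s_h=s]+8\sqrt{xv}+(4e^3+6e)x+3ey.
$$
Because $\psi\le e-1$, multiplying the expectation by $(1-x)(1-y)$ lowers it by at most $(e-1)(x+y)$. Therefore
$$
\psi(\Delta_h(s))\le(1-x)(1-y)\,\mathbb E^\star[\psi(\Delta_{h+1})\mid s_h=s]+8\sqrt{xv}+100x+10y.
$$
Unroll this recursion, using $\Delta_{H+1}=0$. The nonnegative terms at stage $h$ receive the weight $\sigma_h(x)\sigma_h(y)$, which is at most each of its two factors. The lemma follows from $\Delta_1\le\psi(\Delta_1)$. ∎

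**Lemma B.2.** Let $x^\pi$ be as in Appendix A.3. Under return coverage and Assumption 5.1, $\mathbb E\,\mathcal E(x^{\hat\pi})\le4\tilde c\epsilon_N$. With probability at least $1-\delta$, $\mathcal E(x^{\hat\pi})\le10\tilde c\epsilon_{N,\delta}$.

*Proof.* Put $z_h=(s_h,h,g_h)$. Knowing $(z_1,a_1,\dots,z_h)$ is equivalent to knowing $(s_1,a_1,\dots,s_h)$ and $g_h$. By the Markov property, the law of $a_h$ given this information is $P_\beta(\cdot|z_h)$. We can therefore condition stage by stage, even though $g_h$ depends on the future.

For $\pi\in\Pi$, define
$$
R_\pi=\prod_h\frac{\pi(a_h|z_h)}{P_\beta(a_h|z_h)},\qquad X_\pi=-\log R_\pi,\qquad A_\pi=\prod_h\big(1-D^2(P_\beta(\cdot|z_h),\pi(\cdot|z_h))\big).
$$
Successive conditioning gives $\mathbb E_\beta R_\pi\le1$ and $\mathbb E_\beta[\sqrt{R_\pi}/A_\pi]\le1$. Here we set $0/0=0$, noting that $A_\pi=0$ forces $R_\pi=0$ almost surely.

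On $G_h$, the $h$-th distance in $A_\pi$ equals $x_h^\pi(s_h)$. Hence $\mathbb E_\beta A_\pi\le1-\mathcal E(x^\pi)$, and Cauchy–Schwarz gives
$$
\mathbb E_\beta R_\pi^{1/4}\le\sqrt{1-\mathcal E(x^\pi)}\le1-\mathcal E(x^\pi)/2.
$$

Next we truncate. For all $r\ge0$,
$$
\tfrac34+\tfrac r4-\max\{r^{1/4},e^{-1}\}\ge\tfrac12\big(\tfrac34+\tfrac r4-r^{1/4}\big).
$$
For $r\ge e^{-4}$, this holds because the bracket is nonnegative. For smaller $r$, the left side exceeds $3/8$ and the right side does not. Substitute $r=R_\pi$, take expectations, and use $\mathbb E_\beta R_\pi\le1$. We obtain
$$
\mathbb E_\beta e^{-\min\{X_\pi,4\}/4}\le1-\mathcal E(x^\pi)/4.
$$
The trajectories are independent, so
$$
\mathbb E\sum_{\pi\in\Pi}\exp\Big(\frac N4\mathcal E(x^\pi)-\frac14\sum_{k=1}^N\min\{X_\pi^k,4\}\Big)\le|\Pi|.\tag{18}
$$

Let $\pi^\dagger$ minimize $L$ over $\Pi$, and put $U=X_{\pi^\dagger}$. Then $\mathbb E_\beta U\le H\delta_{\rm approx}$, and the definition of $\hat\pi$ gives $\sum_kX^k_{\hat\pi}\le\sum_kU^k$. Keep only the term $\pi=\hat\pi$ in (18) and apply Jensen's inequality:
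$$
N\,\mathbb E\,\mathcal E(x^{\hat\pi})\le4\log|\Pi|+NH\delta_{\rm approx}.
$$
This is the first claim.

By Markov's inequality in (18), with probability at least $1-\delta/2$,
$$
N\mathcal E(x^{\hat\pi})\le\sum_k\min\{X^k_{\hat\pi},4\}+4\log(2|\Pi|/\delta).\tag{19}
$$
If $\delta_{\rm approx}=0$, then $U=0$ almost surely. The sum in (19) is then nonpositive, and the second claim follows.

Suppose that $\delta_{\rm approx}>0$. Every log-probability of a policy in $\Pi$ is within $c$ of $-\log|\mathcal A|$, so $|X_\pi-U|\le2cH$. Put $B=2cH+4$ and $\bar U=\min\{U,B\}$. Checking the cases $U\le B$ and $U>B$ shows that $\min\{X_\pi,4\}-\bar U\le X_\pi-U$. The sum in (19) is therefore at most $\sum_k\bar U^k$.

Let $\eta=1/(B+2)$. By (5), $\eta\bar U^2\le\chi(\bar U)\le\chi(U)$. Also $\mathbb E_\beta\chi(U)\le\mathbb E_\beta U$, since $\mathbb E_\beta e^{-U}\le1$. Using $e^r\le1+r+r^2$ for $r\le1$, we get
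$$
\mathbb E_\beta e^{\eta\bar U}\le1+2\eta H\delta_{\rm approx}.
$$
Thus, with probability at least $1-\delta/2$,
$$
\sum_k\bar U^k\le2NH\delta_{\rm approx}+(2cH+6)\log(2/\delta).
$$
Combining this with (19) proves the second claim. ∎
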